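\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\algname}{\text{Neural-Audit}}
\allowdisplaybreaks

\title{Minimax Optimal Neural Contextual Bandits\\ with Shallow Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
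\maketitle

\begin{abstract}
We consider $K$-armed contextual bandits whose reward function has norm at most $S$ with respect to the neural tangent kernel of a deep ReLU network. We give an algorithm that trains such networks by gradient descent and reads its exploration bonus from a last layer with $O(\log(TK))$ units, without any design matrix. Its regret over $T$ rounds is $\tilde O(\sqrt{T(1+\Gamma)})$, where $\Gamma$ is the information gain at a regularization level that depends on $K$. A lower bound shows that this is optimal up to logarithmic factors on every feature domain on which $\Gamma$ is at least logarithmic. In particular, the optimal dimension-free rate for $S=1$ and $K\le T$ is $K^{1/4}T^{3/4}$. The analysis needs neither a positive definite kernel matrix nor a stability assumption on the network gradient.
\end{abstract}

\section{Introduction}

In a contextual bandit problem, an agent repeatedly sees $K$ arms, each described by a feature vector in $\RR^d$, pulls one, and observes a noisy reward for that arm alone. When the mean reward is linear and the features are fixed in advance, the optimal regret after $T$ rounds is $\tilde\Theta(\sqrt{dT})$ \citep{auer02,chu11}. Neural contextual bandits replace the linear model by a deep network. NeuralUCB \citep{zhou20} does so with a confidence ellipsoid over all network weights, which requires a very large design matrix.

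To avoid this cost, \citet{xu20} proposed Neural-LinUCB, which explores only in the last layer, following the experiments of \citet{riquelme18}. For a network of width $m$ and depth $L$, their main theorem states the regret bound
\begin{align}\label{eq:xu}
\tilde O\Big(d\sqrt T+\ell_{\rm Lip}L^3d^{5/2}m^{-1/6}\,T\,\|\mathbf r-\tilde{\mathbf r}\|_{\mathbf H^{-1}}\Big).
\end{align}
Here $\mathbf H$ is the neural tangent kernel (NTK) matrix, assumed positive definite, $\mathbf r-\tilde{\mathbf r}$ is the part of the reward that the network predictions miss, and $\ell_{\rm Lip}$ comes from a stability assumption on the gradient. The second term is linear in $T$, and widening the network does not remove it, because $\ell_{\rm Lip}$ grows at least like $\sqrt m$ (Remark~\ref{rem:xu}).

The best known guarantees for rewards of bounded NTK norm come from two other approaches. Elimination over several levels gives $\tilde O(\sqrt{T\gamma})$, where $\gamma$ is the information gain \citep{valko13,kassraie22,salgia23}. This is linear in $T$ once $d\ge\log T$. Inverse gap weighting gives the dimension-free bound $\tilde O(K^{1/2}T^{3/4})$ \citep{abe99,foster20}, against a lower bound of order $K^{1/4}T^{3/4}$ for linear rewards in high dimension \citep{abe99}. In this paper we determine the optimal rate jointly in $T$, $K$ and the reward norm, and attain it with shallow exploration.

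\medskip
\noindent\textbf{Contributions} Our results are the following; see also Table~\ref{tab:rates}.
\begin{itemize}
\item We design an algorithm, $\algname$, whose bonus is the Euclidean norm of a learned representation of dimension $O(\log(TK))$. Its regret is $O(\log(TK)\sqrt{T(1+\Gamma)})$, with $\Gamma$ defined in \eqref{eq:Gamma}. It does not need to know $\Gamma$.
\item We prove a matching lower bound on arbitrary feature domains. Both bounds extend to every bounded kernel. For the NTK on the sphere, the rate is polynomially smaller than both earlier rates whenever $K=T^\kappa$ with $0<\kappa<1-1/d$.
\item For a linear reward plus a residual of NTK norm $\cE$, the regret is $\tilde O(\sqrt{dT}+\min\{\cE T,K^{1/4}\cE^{1/2}T^{3/4}\})$. Compared with \eqref{eq:xu}, the first term is smaller by $\sqrt d$, and the second is sublinear in $T$ and free of $d$, $L$ and $\ell_{\rm Lip}$.
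\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Regret for rewards of unit NTK norm at fixed depth, up to logarithmic factors. The information gain $\gamma(\lambda)$ is defined in \eqref{eq:gamma}. SquareCB is run with an online kernel regression oracle.}\label{tab:rates}
\begin{tabular}{lccc}
\toprule
& Any domain & Sphere, $K\le T^{1-1/d}$ & Dimension-free\\
\midrule
NeuralUCB & $\gamma(1)\sqrt T$ & $T$ & $T$\\
SupKernelUCB, SupNN-UCB & $\sqrt{T\gamma(1)}$ & $T^{\frac{2d-1}{2d}}$ & $T$\\
SquareCB & $\min_\lambda\sqrt{KT(\gamma(\lambda)+\lambda)}$ & $K^{\frac12}T^{\frac{3d-2}{4d-2}}$ & $K^{1/2}T^{3/4}$\\
This paper (upper and lower) & $\sqrt{T\Gamma}$ & $K^{\frac{d-1}{4d-2}}T^{\frac{3d-2}{4d-2}}$ & $\min\{T,K^{1/4}T^{3/4}\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional related work}

\citet{ma26} prove an $\tilde\Omega(\sqrt{T\gamma})$ lower bound for general kernels when the whole domain is available in every round. This corresponds to the large-$K$ end of our lower bound. \citet{hu26} find the minimax exponent of $T$ for reinforcement learning with Sobolev kernels and continuous actions. Formally setting their action dimension to zero and their smoothness to $1/2$ gives the exponent $(3d-2)/(4d-2)$, which SquareCB also attains. What is new here is the dependence on $K$, and the characterization for arbitrary kernels and domains.

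\citet{jin26} shows that adaptively chosen features raise the minimax regret of linear bandits to $\tilde\Theta(K^{1/4}\sqrt{dT})$ for $K\le d$ and $T\ge d^2$. So a bound like ours requires some restriction on how features are chosen. Like \citet{xu20}, we fix them in advance. \citet{jia22} avoid design matrices by perturbing rewards, with the regret of NeuralUCB. \citet{deb24} show that the NeuralUCB bound can be linear in $T$. They also state an $\tilde O(\sqrt{KT})$ bound for smooth activations under a lower bound on the spectrum of the NTK matrix. By Corollary~\ref{cor:sphere}, no such rate holds uniformly over the class studied here.

\medskip
\noindent\textbf{Notation} Let $[k]=\{1,\dots,k\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. An unmarked norm is the Euclidean or operator norm. The symbols $C,c$ denote positive absolute constants, and $C_L,c_L$ denote positive constants that depend only on the depth. They may change from line to line. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ suppress logarithmic factors. We assume $T,K,d\ge2$ and write $\iota=\log(TK)$.

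\section{Preliminaries}

\subsection{Contextual bandits}

In round $t\in[T]$ the agent sees feature vectors $x_{t,1},\dots,x_{t,K}\in\RR^d$, which we call \emph{contexts}. It pulls an arm $a_t$ and receives $\hat r_t=r(x_{t,a_t})+\xi_t$. The function $r$ is unknown, and the $\xi_t$ are independent, centered and $1$-subGaussian. As in \citet{xu20}, regret is defined conditionally on the initial network weights $w^{(0)}$:
\[
R_T=\EE\bigg[\sum_{t=1}^T\Big(\max_{a\in[K]}r(x_{t,a})-r(x_{t,a_t})\Big)\,\Big|\,w^{(0)}\bigg].
\]

\subsection{Deep neural networks}

We use the parametrization of \citet{arora19}. With $\sigma(z)=\max\{z,0\}$, let
\[
h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sqrt{2/m}\,\sigma(z_l)\quad(l\in[L]),\qquad F(x;w)=v^\top h_L,
\]
where $W_1\in\RR^{m\times d}$, $W_2,\dots,W_L\in\RR^{m\times m}$ and $v\in\RR^m$. We center the output and allow a linear head on a known map $\psi$ into the unit ball of $\RR^d$, such as the identity or a pretrained representation:
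\[
f(x;w)=\rho\,\theta^\top\psi(x)+\frac{F(x;w)-F(x;w^{(0)})}{\sqrt{L+1}}.
\]
The vector $w\in\RR^p$ collects $W_1,\dots,W_L,v,\theta$. The scale $\rho\ge0$ is fixed, and $\rho=0$ gives a plain network. Gradients are computed by backpropagation with $\sigma'(0)=0$, and we write $g(x)=\nabla_wf(x;w^{(0)})$.

\section{Deep Representation and Audited Shallow Exploration}

A wide network trained with ridge penalty $\lambda$ makes two kinds of error, one from the noise and one from the bias of the penalty. Confidence bounds control both at every arm, which restricts $\lambda$ to be of order $S^{-2}$. Inverse gap weighting controls both on average, which multiplies both by $K$. We control the noise at every arm and the bias on average, so that only the bias is multiplied by $K$.

Algorithm~\ref{alg:main} keeps $Q=O(\log T)$ \emph{levels}, and level $s$ aims at accuracy $2^{-s}$. It has its own data set $\cD_s$, reward network $f_s$ and representation $\phi_s(x)\in\RR^k$. A round passes down the levels with a shrinking set of candidate arms. If some candidate has a bonus $\alpha\|\phi_s(x)\|$ above $2^{-s}$, it is played, and we call this a \emph{bonus round}. Otherwise, with probability $2^{s-Q}$, a uniformly random candidate is played, and we call this an \emph{audit round}. If neither happens, $f_s$ eliminates poor candidates and the round moves on. Every round stops by level $Q$.

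Audits are what permit a large $\lambda$. A level whose bias often misleads it also collects data where it is biased, and its total squared bias on audit rounds is $O(\lambda S^2)$. Moreover, an audit does not look at the rewards of its own level. The noise in $\cD_s$ therefore stays independent of the contexts in $\cD_s$.

An \emph{epoch} of a level consists of the rounds that stop there between two of its trainings. A \emph{phase} is a stretch of rounds with the same $\lambda$. To \emph{start a phase}, set
\begin{align}\label{eq:phase}
\Lambda=\begin{cases}1,&\lambda=S^{-2},\\ K\lambda S^2,&\lambda>S^{-2},\end{cases}
\qquad Q=\Big\lceil\tfrac12\log_2(T/\Lambda)\Big\rceil.
\end{align}
Then, for each $s\in[Q]$, set $\cD_s=\emptyset$ and $c_s=N_s=0$, and obtain $(f_s,\phi_s)$ from Algorithm~\ref{alg:train}. A phase can end only if $10K\lambda S^2<T$. Hence $\Lambda<T$ and $\lambda\in[S^{-2},TS^{-2}]$ in every phase.

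\begin{algorithm}[t]
\caption{Deep Representation and Audited Shallow Exploration ($\algname$)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, norm bound $S$, exploration parameter $\alpha$
\STATE set $\lambda=S^{-2}$ and start a phase
\FOR{$t=1,\dots,T$}
\STATE observe $x_{t,1},\dots,x_{t,K}$ and set $\cA=[K]$
\FOR{$s=1,\dots,Q$}
\IF{$\alpha\|\phi_s(x_{t,a})\|>2^{-s}$ for some $a\in\cA$}
\STATE let $a_t$ be the smallest such arm; \textbf{break} \hfill (bonus round)
\ELSIF{a fresh coin with success probability $2^{s-Q}$ succeeds}
\STATE draw $a_t$ uniformly from $\cA$; \textbf{break} \hfill (audit round)
\ELSE
\STATE $\cA\leftarrow\{a\in\cA: f_s(x_{t,a})\ge\max_{a'\in\cA}f_s(x_{t,a'})-2^{2-s}\}$
\ENDIF
\ENDFOR
\STATE let $s=s_t$ be the level at which the loop stopped; play $a_t$ and observe $\hat r_t$
\STATE append $(x_{t,a_t},\hat r_t)$ to $\cD_s$ and set $c_s\leftarrow c_s+\|\phi_s(x_{t,a_t})\|^2$
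\STATE \textbf{if} $c_s\ge1$ \textbf{then} recompute $(f_s,\phi_s)$ by Algorithm~\ref{alg:train} on $\cD_s$; $c_s\leftarrow0$; $N_s\leftarrow N_s+1$
\STATE \textbf{if} $N_s>10K\lambda S^2$ \textbf{then} $\lambda\leftarrow2\lambda$ and start a phase \label{line:restart}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Training the Reward Network and the Representation}\label{alg:train}
\begin{algorithmic}[1]
\STATE \textbf{Input:} data $\{(x_i,\hat r_i)\}$, penalty $\lambda$, dimension $k$, step size $\eta$, iteration number $n$
\STATE for labels $y$, let $\mathrm{GD}(y)$ be the result of $n$ gradient steps of size $\eta$, started at $w^{(0)}$, on
\[
\textstyle\frac12\sum_i(f(x_i;w)-y_i)^2+\frac\lambda2\|w-w^{(0)}\|^2
\]
\FOR{$j=1,\dots,k$}
\STATE draw fresh independent $\chi_j\sim N(0,I_p/\lambda)$ and $\zeta_{ji}\sim N(0,1)$; set $y^{(j)}_i=g(x_i)^\top\chi_j+\zeta_{ji}$
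\STATE define $[\phi(x)]_j=k^{-1/2}\big(g(x)^\top\chi_j-f(x;\mathrm{GD}(y^{(j)}))\big)$
\ENDFOR
\RETURN $f(\cdot\,;\mathrm{GD}(\hat r))$ and $\phi$
\end{algorithmic}
\end{algorithm}

\medskip
\noindent\textbf{Initialization:} In $w^{(0)}$, the entries of $W_1,\dots,W_L,v$ are independent $N(0,1)$ variables and $\theta=0$. All networks share this initial point.

\medskip
\noindent\textbf{Comparison with Neural-LinUCB:} Both algorithms compute the bonus from the last layer of a deep representation, and both retrain only occasionally. Neural-LinUCB uses $\|\phi(x)\|_{A^{-1}}$ with a $d\times d$ design matrix $A$. Our representation consists of $k$ parallel networks trained on random labels, and its plain Euclidean norm already measures the uncertainty. The term $g(x)^\top\chi_j$ is a directional derivative and costs about one forward pass.

\medskip
\noindent\textbf{Comparison with other algorithms:} The levels and their independence property are due to \citet{auer02} and \citet{chu11}. Sampling an arm with probability inversely proportional to its apparent gap is the idea of \citet{abe99}, and a related device protects elimination against corruption \citep{gupta19}. Measuring uncertainty by fitting random targets appears in \citet{osband18}, \citet{burda19} and \citet{ash22}, and our random labels follow \citet{he20}. The retraining rule follows \citet{calandriello20}, and the benefit of a growing $\lambda$ in kernel bandits was observed by \citet{whitehouse23}. The new ingredient is the audit inside each level, together with the resulting accounting of the bias.

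\section{Main Theory}

\begin{assumption}\label{asp:context}
The contexts are fixed before the interaction and lie in a set $\cX\subseteq\Sph$.
\end{assumption}
Contexts may repeat. The agent does not know $\cX$, so in the upper bound $\cX$ may be taken to be the set of contexts that occur.

To describe the rewards we recall the NTK \citep{jacot18,arora19}. Let $\kappa_0(u)=1-\arccos(u)/\pi$ and $\kappa_1(u)=u\kappa_0(u)+\sqrt{1-u^2}/\pi$. With $\Sigma^{(0)}=x^\top x'$ and $\Sigma^{(l)}=\kappa_1(\Sigma^{(l-1)})$, define
\begin{align}\label{eq:ntk}
H_0(x,x')=\frac1{L+1}\sum_{l=0}^L\Sigma^{(l)}\prod_{j=l}^{L-1}\kappa_0(\Sigma^{(j)}),\qquad
H(x,x')=H_0(x,x')+\rho^2\psi(x)^\top\psi(x').
\end{align}
Thus $H_0$ is the NTK scaled to have unit diagonal. The kernel of \citet{xu20} lies between $(L+1)H_0/2$ and $(L+1)H_0$ in the semidefinite order. Let $\mathbf H$ and $\mathbf H_0$ be the kernel matrices of the $TK$ contexts, and let $\mathbf r$ be the vector of their mean rewards. We write $\|\mathbf r\|_{\mathbf H^{-1}}$ for the least $S$ such that $|y^\top\mathbf r|\le S\|y\|_{\mathbf H}$ for all $y$. This equals $(\mathbf r^\top\mathbf H^{-1}\mathbf r)^{1/2}$ when $\mathbf H$ is invertible.

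\begin{assumption}\label{asp:reward}
$\|\mathbf r\|_\infty\le1$ and $\|\mathbf r\|_{\mathbf H^{-1}}\le S$ for a known $S>0$.
\end{assumption}
The second condition holds if $r$ has norm at most $S$ in the reproducing kernel Hilbert space of $H$. The information gain of the domain at regularization level $\lambda$ is
\begin{align}\label{eq:gamma}
\gamma(\lambda)=\sup_{x_1,\dots,x_T\in\cX}\log\det\big(I+\lambda^{-1}[H(x_i,x_j)]_{i,j\in[T]}\big).
\end{align}
It is nonincreasing in $\lambda$. It is also continuous, because each log-determinant is $T$-Lipschitz in $\log\lambda$. Our complexity measure is
\begin{align}\label{eq:Gamma}
\Gamma=\gamma(\lambda_*),\qquad\text{where }\lambda_*=\min\{\lambda\ge S^{-2}:\gamma(\lambda)\le K\lambda S^2\}.
\end{align}
Considering $\lambda\le\lambda_*$ and $\lambda\ge\lambda_*$ separately shows that
\begin{align}\label{eq:Gamma_bounds}
\Gamma\le\gamma(S^{-2}),\qquad\text{and}\qquad\Gamma\le\max\{\gamma(\lambda),K\lambda S^2\}\quad\text{for all }\lambda>0.
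\end{align}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{asp:context} and~\ref{asp:reward} hold, and let $\delta\in(0,1)$. Run $\algname$ with $\alpha=8\sqrt\iota+6$, $k=\lceil300\iota\rceil$, and $\eta,n$ as in \eqref{eq:params}. Let the width satisfy $m\ge C_L\,\mathrm{poly}(T,S,1/S,\rho,\log(K/\delta))$, as specified in \eqref{eq:width}. Then, with probability at least $1-\delta$ over $w^{(0)}$,
\[
R_T\le C\log(TK)\sqrt{T(1+\Gamma)}.
\]
For such $w^{(0)}$, Algorithm~\ref{alg:train} is called $O((1+\Gamma)\log T)$ times with probability at least $1-1/T$.
\end{theorem}

By \eqref{eq:Gamma_bounds}, this is never worse than the earlier bounds in Table~\ref{tab:rates}, up to logarithmic factors. To state the lower bound, let $R_T^*$ be the infimum over all algorithms of the largest expected regret under Assumptions~\ref{asp:context} and~\ref{asp:reward}, for a given $\cX$ and standard Gaussian noise.

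\begin{theorem}\label{thm:lower}
Let $\ell=\log(e+(1+\rho^2)S^2T)$. For every $\cX\subseteq\Sph$ and all $K,S,T$ with $\Gamma\ge16\ell$,
\[
R_T^*\ge c\sqrt{T\Gamma/\ell}.
\]
\end{theorem}

Some condition on $\Gamma$ is needed, since a one-point domain has no regret. When $\Gamma<16\ell$, Theorem~\ref{thm:upper} gives $\tilde O(\sqrt T)$. We now evaluate the rate in two cases. The first has the form of \eqref{eq:xu}.

\begin{corollary}\label{cor:linear}
Suppose Assumption~\ref{asp:context} holds and $\|\mathbf r\|_\infty\le1$. Let $\tilde{\mathbf r}$ list the values of $\theta^{*\top}\psi(x)$ at the contexts, and suppose $\|\theta^*\|\le M$ and $\|\mathbf r-\tilde{\mathbf r}\|_{\mathbf H_0^{-1}}\le\cE$ for some $\cE>0$. With $\rho=M/\cE$ and $S=\sqrt2\,\cE$, Theorem~\ref{thm:upper} gives
\[
R_T\le C\iota\Big(\sqrt{dT\log(e+M^2T)}+\min\big\{\cE T,\;K^{1/4}\cE^{1/2}T^{3/4}\big\}\Big).
\]
\end{corollary}

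\begin{corollary}\label{cor:sphere}
Let $\cX=\Sph$, $\rho=0$ and $S^2T\ge1$, and define
\[
N_*=\min\Big\{(KS^2T)^{\frac{d-1}{2d-1}},\;(S^2T)^{\frac{d-1}{d}},\;T\Big\}.
\]
In the setting of Theorem~\ref{thm:upper}, $R_T\le C\iota\sqrt{LTN_*\log(e+S^2T)}$. Moreover, $R_T^*\ge c_L\sqrt{TN_*}/\log^{1/4}(4T)$.
\end{corollary}

\begin{remark}
The constants in Corollary~\ref{cor:sphere} do not depend on $d$. For $d\ge\log(KS^2T)$ the rate is $\min\{K^{1/4}S^{1/2}T^{3/4},ST,T\}$, so the second term of Corollary~\ref{cor:linear} is optimal among dimension-free bounds. For example, if $S=1$ and $K=\sqrt T$, the optimal regret is $\tilde\Theta(T^{7/8})$, while all earlier bounds in Table~\ref{tab:rates} are linear in $T$.
\end{remark}

\begin{remark}\label{rem:xu}
\citet{xu20} deduce $\tilde O(\sqrt T)$ regret from \eqref{eq:xu} by taking $m\ge T^3$ and treating $\ell_{\rm Lip}$ as a constant. Their assumptions do not allow this. In their notation, $\ell_{\rm Lip}$ is a Lipschitz constant of $x\mapsto\partial_w\phi(x;w^{(0)})$ on the contexts, and $\mathbf H\succeq\lambda_0I$. The proof of their Lemma~A.1 uses that the vectors $m^{-1/2}\theta_0^\top\partial_w\phi(x_i;w^{(0)})$ have a Gram matrix with smallest eigenvalue at least $\lambda_0/2$. Testing this matrix on a difference of two basis vectors gives
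\[
\ell_{\rm Lip}\ge\sqrt{m\lambda_0}\big/(2\|\theta_0\|).
\]
So $\ell_{\rm Lip}m^{-1/6}$ grows with $m$. Corollary~\ref{cor:sphere} shows more: no algorithm has $\tilde O(\sqrt T)$ regret for all rewards of bounded NTK norm, even when $K=d=2$. Note also that $\tilde{\mathbf r}$ in \eqref{eq:xu} depends on the run of the algorithm, whereas in Corollary~\ref{cor:linear} it is a property of the instance.
\end{remark}

\begin{remark}\label{rem:kernel}
Theorems~\ref{thm:upper} and~\ref{thm:lower} hold for any positive semidefinite kernel bounded by $1+\rho^2$, on any domain. For the upper bound, let $g$ be the feature map, let $f_s$ be the exact kernel ridge predictor, and replace $\|\phi_s(x)\|$ by the ridge width $\beta_{s,t}(x)$ in \eqref{eq:beta}. Lemmas~\ref{lem:network} to~\ref{lem:gd} are then unnecessary, and the rest of the proof is unchanged. The proof of the lower bound uses only boundedness. For the linear kernel on the unit ball of a Hilbert space, this gives a polynomial-time algorithm that matches the $K^{1/4}T^{3/4}$ lower bound of \citet{abe99} up to a logarithmic factor.
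\end{remark}

\section{Conclusions}

We have determined, up to logarithmic factors, the minimax regret of $K$-armed neural contextual bandits with rewards of bounded NTK norm. A bonus read from a last layer of logarithmic size is enough to attain it. The results are theoretical, and they concern a new algorithm rather than Neural-LinUCB itself. The required width is polylogarithmic in $K$ and does not involve the smallest eigenvalue of $\mathbf H$, but it is a high power of $T$ and its constant may be exponential in the depth. Reducing the width and adapting to an unknown $S$ are left open.

\appendix

\section{Proof of the Main Theory}

For a given $\lambda$, define
\begin{align}\label{eq:params}
\begin{gathered}
G=\sqrt{2+\rho^2},\qquad Y=7(1+G/\sqrt\lambda)\sqrt\iota,\qquad \omega=1+Y\sqrt{T/\lambda},\\
\beta_0=(2\lambda+2TG^2)^{-1/2},\qquad \eta=(\lambda+TG^2)^{-1},\qquad n=\big\lceil(\eta\lambda)^{-1}\log(8G\omega/\beta_0)\big\rceil.
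\end{gathered}
\end{align}
The numbers $G$, $Y$ and $\omega$ will bound the gradients, the labels and the movement of the weights. Over $\lambda\in[S^{-2},TS^{-2}]$, let $\bar\omega$ be the largest value of $\omega$, and let $\epsilon$ be the smallest value of
\begin{align}\label{eq:eps}
\min\bigg\{\frac{\beta_0^2}{S^2},\ \frac{\lambda}{T^2},\ \frac{\beta_0/8}{\omega+GT(3G\omega+Y)/\lambda}\bigg\}.
\end{align}
Note that $\epsilon\le1/8$. The width condition of Theorem~\ref{thm:upper} is
\begin{align}\label{eq:width}
m\ge C_L\,\bar\omega^2\epsilon^{-6}\log^3(mTK/\delta).
\end{align}

The first lemma collects everything we need about the random initialization.

\begin{lemma}\label{lem:network}
Under \eqref{eq:width}, the following hold with probability at least $1-\delta$, for all contexts $x,x'$ and all $u$ with $\|u\|\le\bar\omega$:
\begin{gather*}
|g(x)^\top g(x')-H(x,x')|\le\epsilon,\qquad\|\nabla_wf(x;w^{(0)}+u)-g(x)\|\le\epsilon,\\
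|f(x;w^{(0)}+u)-g(x)^\top u|\le\epsilon\|u\|.
\end{gather*}
\end{lemma}

For the upper bound we fix such a $w^{(0)}$. In particular, $1/2\le\|g(x)\|^2\le G^2$ for every context. The next two lemmas show that the reward and the trained networks are nearly linear in $g$.

\begin{lemma}\label{lem:linear}
There is $u^*\in\RR^p$ with $\|u^*\|\le S$ and $|r(x)-g(x)^\top u^*|\le S\sqrt\epsilon\le\beta_0$ for every context $x$.
\end{lemma}

\begin{lemma}\label{lem:gd}
Take at most $T$ contexts $x_i$ with labels $|y_i|\le Y$. Let $J$ have rows $g(x_i)^\top$, and let $A=\lambda I+J^\top J$. For every context $x$,
\[
|f(x;\mathrm{GD}(y))-g(x)^\top A^{-1}J^\top y|\le\beta_0/4,\qquad\|g(x)\|_{A^{-1}}\ge\beta_0.
\]
\end{lemma}

Now fix a phase and condition on the history before it starts. The \emph{extended phase} is its continuation up to round $T$ with Line~\ref{line:restart} disabled. The actual phase is an initial segment of the extended one. In the extended phase, let $f_{s,t}$ and $\phi_{s,t}$ be the networks of level $s$ at the start of round $t$. Let $A_{s,t}=\lambda I+\sum_ig(x_i)g(x_i)^\top$, summed over the data on which they were trained. Define the ridge width and the bias by
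\begin{align}\label{eq:beta}
\beta_{s,t}(x)=\|g(x)\|_{A_{s,t}^{-1}},\qquad b_{s,t}(x)=\lambda\,g(x)^\top A_{s,t}^{-1}u^*.
\end{align}

\begin{lemma}\label{lem:confidence}
With probability at least $1-1/T$, for all levels $s$, rounds $t$ of the extended phase, and contexts $x$,
\[
\tfrac12\beta_{s,t}(x)\le\|\phi_{s,t}(x)\|\le2\beta_{s,t}(x),\qquad
|f_{s,t}(x)-r(x)+b_{s,t}(x)|\le(4\sqrt\iota+2)\beta_{s,t}(x).
\]
\end{lemma}

We call this the \emph{good event} of the phase. The bias at a single context may be far larger than the width. The next lemma shows that it is small in total.

\begin{lemma}\label{lem:potential}
On the good event, each level $s$ completes at most $5(\gamma(\lambda)+1)$ epochs in the extended phase, and
\[
\sum_{t:\ \text{audit round at level }s}b_{s,t}(x_{t,a_t})^2\le9\lambda S^2.
\]
\end{lemma}

The lower bounds rest on finding many contexts with a well-conditioned kernel matrix.

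\begin{lemma}\label{lem:blocks}
Let $2\le N\le2T$ and $\mu>0$. If $\cX$ contains $N$ points whose kernel matrix is at least $\mu I$, then
\[
R_T^*\ge\tfrac1{32}\min\Big\{\sqrt{NT},\ ST\sqrt{\mu\min\{1,K/N\}}\Big\}.
\]
\end{lemma}

\begin{lemma}[Restricted invertibility; Theorem 2 in \citet{spielman12}, with parameter $1/2$]\label{lem:ri}
Every nonzero positive semidefinite $B\in\RR^{T\times T}$ has a principal submatrix of size $\lfloor\tr(B)/(4\|B\|)\rfloor$ whose smallest eigenvalue is at least $\tr(B)/(4T)$.
\end{lemma}

\begin{lemma}\label{lem:sphere}
Let $\cX=\Sph$ and $\rho=0$. For every integer $N\ge1$,
\[
\gamma(\lambda)\le N\log(1+T/\lambda)+CLTN^{-1/(d-1)}/\lambda,
\]
and there are $N$ points whose kernel matrix is at least $c_LN^{-1/(d-1)}(\log2N)^{-1/2}I$.
\end{lemma}

We also use the following consequence of the concavity of $\log\det$: for $X,Z\succeq0$,
\begin{align}\label{eq:logdet}
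\log\det(I+X+Z)\le\log\det(I+X)+\tr Z.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We bound the regret of one round, then of one phase, and then sum over phases.

\emph{One round.} Consider an extended phase. Call level $s$ \emph{quiet} in round $t$ if the round reaches it and no arm in its candidate set $\cA_{s,t}$ has a bonus above $2^{-s}$. All levels $s<s_t$ are quiet. If level $s$ is quiet and the phase is not the first, let $B_{s,t}=\max_{a\in\cA_{s,t}}|b_{s,t}(x_{t,a})|$. Otherwise let $B_{s,t}=0$.

On the good event, every candidate at a quiet level has $\beta_{s,t}\le2^{1-s}/\alpha=2^{-s}/(4\sqrt\iota+3)$. In the first phase, Cauchy--Schwarz gives $|b_{s,t}|\le\sqrt\lambda S\beta_{s,t}=\beta_{s,t}$. So in every phase, Lemma~\ref{lem:confidence} gives at each quiet level
\[
|f_{s,t}(x_{t,a})-r(x_{t,a})|\le2^{-s}+B_{s,t}\qquad\text{for all }a\in\cA_{s,t}.
\]
Let $s<s_t$ and $r_s^*=\max_{a\in\cA_{s,t}}r(x_{t,a})$. If $B_{s,t}\le2^{-s}$, the best candidate survives level $s$. Otherwise the maximizer of $f_{s,t}$ survives, and its reward is at least $r_s^*-4B_{s,t}$. In both cases
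\[
r_s^*-r_{s+1}^*\le4\cdot2^sB_{s,t}^2.
\]
Moreover, every arm $a$ that survives level $s$ satisfies
\[
r_s^*-r(x_{t,a})\le2^{2-s}+2(2^{-s}+B_{s,t})\le7\cdot2^{-s}+2^sB_{s,t}^2.
\]
Use the first inequality for $s<s_t-1$ and the second for $s=s_t-1$. Since the regret of a round is at most $2$, we may also truncate each $B_{s,t}^2$ at $1$. This yields
\begin{align}\label{eq:round}
\max_ar(x_{t,a})-r(x_{t,a_t})\le14\cdot2^{-s_t}+4\sum_{s=1}^Q2^s\min\{1,B_{s,t}^2\},
\end{align}
which holds trivially when $s_t=1$.

\emph{One phase.} On the good event, Lemma~\ref{lem:potential} and Line~\ref{line:restart} show that each level completes at most
\[
N_\lambda=\min\{5(\gamma(\lambda)+1),\ 10K\lambda S^2+1\}
\]
epochs in the actual phase. The counter $c_s$ is below $1$ at the start of every round. So the sum of $\min\{1,\|\phi_{s,t}(x_{t,a_t})\|^2\}$ is at most $2$ over a completed epoch, and at most $1$ over an unfinished one. In a bonus round, $2^{-s_t}\le\alpha\min\{1,\|\phi_{s_t,t}(x_{t,a_t})\|\}$. By Cauchy--Schwarz, the bonus rounds of the actual phase satisfy
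\begin{align}\label{eq:bonus}
\sum_{t:\ \text{bonus}}2^{-s_t}\le\alpha\sqrt{TQ(2N_\lambda+1)}.
\end{align}

The remaining terms are nonnegative, so we may bound them over the extended phase and without restricting to the good event. A round is an audit round at level $s$ with probability at most $2^{s-Q}$. By \eqref{eq:phase},
\begin{align}\label{eq:audit}
\EE\sum_{t:\ \text{audit}}2^{-s_t}\le QT2^{-Q}\le Q\sqrt{T\Lambda}.
\end{align}

The terms $B_{s,t}$ vanish in the first phase. In a later phase, condition on everything that precedes the coin of level $s$ in round $t$. This determines $B_{s,t}$. If the level is quiet, it audits an arm attaining $B_{s,t}$ with probability at least $2^{s-Q}/K$. Therefore
\begin{align}
\EE\sum_t2^s\min\{1,B_{s,t}^2\}
&\le2^QK\;\EE\sum_{t:\ \text{audit at level }s}\min\{1,b_{s,t}(x_{t,a_t})^2\}\notag\\
&\le2^QK(9\lambda S^2+1)\le20\sqrt{T\Lambda}.\label{eq:bias}
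\end{align}
The second inequality uses Lemma~\ref{lem:potential} on the good event and the bound $T$ on its complement. The third uses $\Lambda=K\lambda S^2\ge K$ and $2^Q\le2\sqrt{T/\Lambda}$.

The complement of the good event adds at most $2$ to the expected regret. Since $\alpha^2$ and $Q$ are at most $C\iota$, \eqref{eq:round}--\eqref{eq:bias} bound the conditional expected regret of the phase by
\begin{align}\label{eq:phase_regret}
C\iota\sqrt{T\big(\Lambda+\min\{\gamma(\lambda),K\lambda S^2\}\big)}.
\end{align}

\emph{All phases.} Let $\lambda^+<2\lambda_*$ be the smallest number $2^jS^{-2}$, $j\ge0$, that is at least $\lambda_*$. Then $5(\gamma(\lambda^+)+1)\le10K\lambda^+S^2$. So if the phase with parameter $\lambda^+$ is reached, it is the last one on its good event. Later phases thus contribute at most $2$ to $R_T$.

If $\lambda_*=S^{-2}$, only the first phase remains, and \eqref{eq:phase_regret} is at most $C\iota\sqrt{T(1+\Gamma)}$. Otherwise $\Gamma=K\lambda_*S^2$ by continuity. Each phase with $\lambda\le\lambda^+$ then costs at most $C\iota\sqrt{TK\lambda S^2}$, and these costs form a geometric sum that is at most $C\iota\sqrt{T\Gamma}$.

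Finally, a phase calls Algorithm~\ref{alg:train} once per level at its start and once per completed epoch. The same two cases bound the total by $O((1+\Gamma)\log T)$, unless the good event of the phase $\lambda^+$ fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $x_1,\dots,x_T\in\cX$ whose kernel matrix has eigenvalues $\mu_i$ with $\sum_i\log(1+\mu_i/\lambda_*)\ge\Gamma/2$. Since $\mu_i/\lambda_*\le(1+\rho^2)S^2T$, each term is at most $\ell\min\{1,\mu_i/\lambda_*\}$. Hence
\[
T\ge D:=\sum_i\min\{1,\mu_i/\lambda_*\}\ge\Gamma/(2\ell)\ge8.
\]
Let $B$ be the matrix with the same eigenvectors and with eigenvalues $\min\{\mu_i,\lambda_*\}$. The kernel matrix dominates $B$, and we have $\tr B=\lambda_*D$ and $\|B\|\le\lambda_*$. By Lemma~\ref{lem:ri}, some $N=\lfloor D/4\rfloor\ge2$ of the points have a kernel matrix that is at least $\mu I$, with $\mu=\lambda_*N/T$. Since $\lambda_*S^2\ge1$ and $K\lambda_*S^2\ge\Gamma$,
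\[
S^2T^2\mu\min\{1,K/N\}=T\lambda_*S^2\min\{N,K\}\ge T\min\{N,\Gamma\}.
\]
The theorem follows from Lemma~\ref{lem:blocks} and $N\ge D/8\ge\Gamma/(16\ell)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Let $\Psi$ have rows $\psi(x)^\top$, one for each context. For every $y$,
\[
|y^\top\mathbf r|\le\cE\big(\rho\|\Psi^\top y\|+\|y\|_{\mathbf H_0}\big)\le\sqrt2\,\cE\|y\|_{\mathbf H},
\]
so Assumption~\ref{asp:reward} holds. The linear part of $H$ has rank at most $d$, and $H_0$ has unit diagonal. For $\lambda\ge S^{-2}$, \eqref{eq:logdet} therefore gives $\gamma(\lambda)\le d\log(1+2M^2T)+T/\lambda$. If $S^2T\le K$, use the first bound in \eqref{eq:Gamma_bounds}. Otherwise use the second with $\lambda=\sqrt{T/K}/S>S^{-2}$. In both cases
\[
\Gamma\le d\log(1+2M^2T)+\min\{S^2T,\ S\sqrt{KT}\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sphere}]
Let $N'$ and $N''$ be the first two numbers in the definition of $N_*$. The upper bound is trivial if $N_*=T$. Otherwise we apply Lemma~\ref{lem:sphere} with $N=\lceil N_*\rceil\le2N_*$. If $N_*=N''$, take $\lambda=S^{-2}$. If $N_*=N'<N''$, the identity $(N')^{2d-1}=K^{d-1}(N'')^d$ gives $N_*>K$, and we take $\lambda=N_*/(KS^2)>S^{-2}$. In both cases $TN_*^{-1/(d-1)}/\lambda=N_*$. So \eqref{eq:Gamma_bounds} gives $\Gamma\le CLN_*\log(e+S^2T)$.

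For the lower bound, take $N=\lceil N_*\rceil+1$, so that $2\le N\le\min\{3N_*,2T\}$. The definition of $N_*$ gives
\[
S^2TN^{-1/(d-1)}\ge N_*/3,\qquad KS^2TN^{-d/(d-1)}\ge N_*/9.
\]
The points of Lemma~\ref{lem:sphere} thus satisfy $S^2T^2\mu\min\{1,K/N\}\ge c_LTN_*/\sqrt{\log(4T)}$, and Lemma~\ref{lem:blocks} gives the claim.
\end{proof}

\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:network}}

We use the following result, written in the normalization \eqref{eq:ntk}.

\begin{lemma}[Theorem 3.1 in \citet{arora19}]\label{lem:arora}
Let $x,x'\in\Sph$ and $m\ge CL^6\epsilon^{-4}\log(L/\delta')$. With probability at least $1-\delta'$,
\[
\big|(L+1)^{-1}\langle\nabla_wF(x;w^{(0)}),\nabla_wF(x';w^{(0)})\rangle-H_0(x,x')\big|\le\epsilon.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
The first inequality holds with probability $1-\delta/2$ by Lemma~\ref{lem:arora} and a union bound. The second is a perturbation bound of the type proved by \citet{allenzhu19}, and we give a short proof for fixed depth. Write $\lesssim$ for an inequality up to a factor $C_L$. Let $\ell_m=\log(mTK/\delta)$ and $\tau=\bar\omega/\sqrt m\le1$. Let $D_l=\operatorname{diag}(\mathbf 1\{z_l>0\})$, $q_L=v$ and $q_{l-1}=\sqrt{2/m}\,W_l^\top D_lq_l$ for $2\le l\le L$. Then
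\begin{align}\label{eq:backprop}
\nabla_vF=h_L,\qquad\nabla_{W_l}F=\sqrt{2/m}\,D_lq_lh_{l-1}^\top.
\end{align}
With probability $1-\delta/2$, the following hold at $w^{(0)}$ for all contexts and layers.
\begin{enumerate}
\item $\|W_l\|\le3\sqrt m$ for $l\ge2$, by the standard bound for Gaussian matrices.
\item $1/2\le\|h_l\|\le2$. Given $h_{l-1}$, the ratio $\|h_l\|^2/\|h_{l-1}\|^2$ is an average of $m$ independent subexponential variables of mean one.
\item $\|q_l\|_\infty\lesssim\sqrt{\ell_m}$. Given matrices satisfying item 1, each entry of $q_l$ is a centered Gaussian with standard deviation at most $(3\sqrt2)^L$.
\item At most $C\tau^{2/3}m$ entries of $z_l$ have modulus at most $\tau^{2/3}$. Given $h_{l-1}$, the entries are independent Gaussians with standard deviation at least $1/2$. The Chernoff bound applies because $\tau^{2/3}m\ge m^{2/3}\ge C_L\ell_m$.
\end{enumerate}
Use primes for the quantities at $w^{(0)}+u$, where $\|u\|\le\bar\omega$. We have
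\[
\|z_l'-z_l\|\le\bar\omega\|h_{l-1}'\|+3\sqrt m\,\|h_{l-1}'-h_{l-1}\|,\qquad\|h_l'-h_l\|\le\sqrt{2/m}\,\|z_l'-z_l\|.
\]
By induction from $h_0'=h_0$, we get $\|z_l'-z_l\|\lesssim\bar\omega$ and $\|h_l'-h_l\|\lesssim\tau$. An entry at which $D_l'$ and $D_l$ differ is either counted in item 4 or has moved by at least $\tau^{2/3}$. The number of such entries is $\lesssim\tau^{2/3}m+\bar\omega^2\tau^{-4/3}=2\tau^{2/3}m$. By item 3, $\|(D_l'-D_l)q_l\|\lesssim\tau^{1/3}\sqrt{m\ell_m}$. Next, $\|q_L'-q_L\|\le\tau\sqrt m$, and
\begin{align*}
\|D_l'q_l'-D_lq_l\|&\le\|q_l'-q_l\|+\|(D_l'-D_l)q_l\|,\\
\|q_{l-1}'-q_{l-1}\|&\le4\sqrt2\,\|D_l'q_l'-D_lq_l\|+\sqrt2\,\tau\|q_l\|.
\end{align*}
Backward induction gives $\|D_l'q_l'-D_lq_l\|\lesssim\tau^{1/3}\sqrt{m\ell_m}$. The gradient in $\theta$ is constant. So by \eqref{eq:backprop}, the gradient of $f$ changes by at most $C_L\tau^{1/3}\sqrt{\ell_m}$, which is at most $\epsilon$ under \eqref{eq:width}.

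For the third inequality, consider the segment from $w^{(0)}$ to $w^{(0)}+u$. Every preactivation is continuous and piecewise polynomial along it. On each piece it either vanishes identically or has finitely many zeros. Hence backpropagation gives the derivative of $f$ along the segment at all but finitely many points. Integrating the second inequality and using $f(x;w^{(0)})=0$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:linear}}

\begin{proof}
Let $J$ have rows $g(x)^\top$, one for each of the $TK$ contexts. If $\|y\|_1\le1$, Lemma~\ref{lem:network} gives $|y^\top(\mathbf H-JJ^\top)y|\le\epsilon$. By the minimax theorem and Assumption~\ref{asp:reward},
\[
\min_{\|u\|\le S}\|\mathbf r-Ju\|_\infty=\max_{\|y\|_1\le1}\big(y^\top\mathbf r-S\|J^\top y\|\big)\le S\max_{\|y\|_1\le1}\big(\|y\|_{\mathbf H}-\|J^\top y\|\big)\le S\sqrt\epsilon.
\]
The right side is at most $\beta_0$ by \eqref{eq:eps}.
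\end{proof}

\subsection{Proof of Lemma~\ref{lem:gd}}

\begin{proof}
The second claim follows from $\|g(x)\|^2\ge1/2$ and $A\preceq(\lambda+TG^2)I$. For the first, let $\hat u=A^{-1}J^\top y$. Then $\|\hat u\|\le\|y\|/(2\sqrt\lambda)\le(\omega-1)/2$. Let $\mathbf f(u)$ and $J(u)$ be the outputs and the Jacobian of the network on the data at $w^{(0)}+u$. The gradient of the loss is $A(u-\hat u)+e(u)$, where
\[
e(u)=(J(u)-J)^\top(\mathbf f(u)-y)+J^\top(\mathbf f(u)-Ju).
\]
For $\|u\|\le\omega$, Lemma~\ref{lem:network} gives $\|e(u)\|\le E:=\epsilon T(3G\omega+Y)$, and \eqref{eq:eps} gives $E/\lambda\le1$. Also $\|I-\eta A\|\le1-\eta\lambda$. By induction, the displacement $u_j$ after $j$ steps satisfies
\[
\|u_j-\hat u\|\le(1-\eta\lambda)^j\|\hat u\|+E/\lambda,\qquad\|u_j\|\le2\|\hat u\|+1\le\omega.
\]
By the choice of $n$ and $\epsilon$,
\[
|f(x;w^{(0)}+u_n)-g(x)^\top\hat u|\le G\omega e^{-\eta\lambda n}+(GE/\lambda+\epsilon\omega)\le\beta_0/8+\beta_0/8.\qedhere
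\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:confidence}}

\begin{proof}
Index the possible calls of Algorithm~\ref{alg:train} in the extended phase by their level and time. There are at most $2T^2$ indices, and so at most $(TK)^3$ pairs of an index and a context. For a given call and context $x$, let $J$ and $A$ be as in Lemma~\ref{lem:gd}. Write $g=g(x)$, $\beta=\|g\|_{A^{-1}}$ and $b=\lambda g^\top A^{-1}u^*$.

\emph{Labels.} At most $3kT^3$ distinct labels are used. Conditionally on the past, each one is a number in $[-1,1]$ plus a centered $(1+G/\sqrt\lambda)$-subGaussian variable when it is generated. So it exceeds $Y$ in modulus with probability at most $2(TK)^{-18}$. Outside an event of probability $(TK)^{-3}$, Lemma~\ref{lem:gd} therefore applies to every trained network.

\emph{Representation.} If the trained network is replaced by its ridge approximation, the $j$-th coordinate of $\sqrt k\,\phi(x)$ becomes
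\[
g^\top\chi_j-g^\top A^{-1}J^\top(J\chi_j+\zeta_j)=g^\top A^{-1}(\lambda\chi_j-J^\top\zeta_j).
\]
The Gaussian draws are fresh. Given the past, these $k$ variables are thus independent centered Gaussians with variance $g^\top A^{-1}(\lambda I+J^\top J)A^{-1}g=\beta^2$. By the chi-square tail bound, their root mean square lies in $[3\beta/4,5\beta/4]$, except with probability $2e^{-k/42}\le(TK)^{-6}$. By Lemma~\ref{lem:gd}, it differs from $\|\phi(x)\|$ by at most $\beta/4$. This proves the first claim.

\emph{Independence.} Give each level its own independent copy of the noise sequence, and use the copy of level $s_t$ in round $t$. This does not change the law of the process, because $s_t$ and $a_t$ are chosen before the noise of round $t$ is used. Let $\mathcal G_s$ be generated by the copies of levels $1,\dots,s-1$ and by all internal randomness of the algorithm, drawn in advance for each level and round.

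We claim that the rounds reaching level $s$ and their candidate sets are $\mathcal G_s$-measurable, as are the contexts in $\cD_s$ and the training times of level $s$. Every round reaches level $1$ with candidate set $[K]$. Level $s$ decides whether to stop a round, which arm to play and when to retrain using only its candidate sets, internal randomness, $\phi_s$ and $c_s$. The last two are computed from the contexts in $\cD_s$ and internal randomness, never from rewards. Since Line~\ref{line:restart} is disabled, the rewards in $\cD_s$ enter only through $f_s$, which determines the candidate sets passed to level $s+1$. The claim follows by induction on $s$ and, within a level, on $t$.

\emph{Reward network.} By Lemma~\ref{lem:linear}, the reward labels are $Ju^*+e+\xi$, where $\|e\|\le\sqrt T\beta_0\le1/2$. Their ridge prediction at $x$ is
\[
g^\top u^*-b+g^\top A^{-1}J^\top e+g^\top A^{-1}J^\top\xi.
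\]
We have $\|JA^{-1}g\|\le\beta$, so the third term is at most $\beta/2$ in modulus. Given $\mathcal G_s$, the matrix $J$ is fixed and the entries of $\xi$ are independent and $1$-subGaussian. So the last term is at most $4\sqrt\iota\,\beta$ in modulus, except with probability $2e^{-8\iota}\le(TK)^{-6}$. Finally, $|g^\top u^*-r(x)|\le\beta_0\le\beta$, and the network is within $\beta/4$ of the ridge prediction. This proves the second claim.

The total failure probability is at most $3(TK)^{-3}\le1/T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:potential}}

\begin{proof}
Fix a level and one of its epochs. The matrix $A=A_{s,t}$ is constant during the epoch. Let $V$ be the sum of $g(x_{t,a_t})g(x_{t,a_t})^\top$ over the rounds of the epoch, so that the next epoch has matrix $A+V$.

If the epoch is completed, then $\sum\|\phi_{s,t}(x_{t,a_t})\|^2\ge1$, and so $\tr(A^{-1}V)\ge1/4$ on the good event. Hence $\det(A+V)\ge\frac54\det A$. Let $J$ collect the gradients of all data of the level. Then $JJ^\top$ is within $T\epsilon$ of the kernel matrix of these data in operator norm. Adding points cannot decrease the log-determinant in \eqref{eq:gamma}, so \eqref{eq:logdet} and \eqref{eq:eps} give
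\[
\log\det(I+JJ^\top/\lambda)\le\gamma(\lambda)+T^2\epsilon/\lambda\le\gamma(\lambda)+1.
\]
The first claim follows because $1/\log(5/4)<5$.

For the second claim, let $U\preceq V$ be the same sum restricted to audit rounds. An audit round has $\|\phi_{s,t}(x_{t,a_t})\|\le1$, and the counter $c_s$ is below $1$ before it. So $\sum\|\phi_{s,t}(x_{t,a_t})\|^2\le2$ over the audit rounds of the epoch. On the good event, $X=A^{-1/2}UA^{-1/2}$ therefore has trace at most $8$, which implies $X\preceq9(I-(I+X)^{-1})$. It follows that
\[
A^{-1}UA^{-1}\preceq9\big(A^{-1}-(A+U)^{-1}\big)\preceq9\big(A^{-1}-(A+V)^{-1}\big).
\]
The squared biases of the audit rounds in the epoch add up to $\lambda^2u^{*\top}A^{-1}UA^{-1}u^*$. Sum over all epochs, including an unfinished last one. The upper bounds telescope to at most $9\lambda^2u^{*\top}(\lambda I)^{-1}u^*\le9\lambda S^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:blocks}}

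The proof concatenates independent multi-armed bandit problems, as in \citet{abe99} and \citet{chu11}. Each is handled by the argument of \citet{auer02b}.

\begin{proof}
Let $K'=\min\{K,N\}$ and $P=\lfloor N/K'\rfloor$. Then $PK'\ge N/2$, $P\le T$ and $P\le\max\{1,N/K\}$. Form $P$ disjoint groups of $K'$ points. Offer each group for $\tau=\lfloor T/P\rfloor\ge T/(2P)$ consecutive rounds, repeating a point if needed to fill the $K$ arms. Offer the last group again in any remaining rounds. In each group, choose one point independently and uniformly at random, and give it reward
\[
\Delta=\min\Big\{\tfrac14\sqrt{N/T},\ S\sqrt{\mu/P}\Big\}\le1.
\]
All other points have reward $0$. Repeating contexts does not change $\|\mathbf r\|_{\mathbf H^{-1}}$, so its square is at most $P\Delta^2/\mu\le S^2$. Thus Assumption~\ref{asp:reward} holds.

Fix a group and condition on the history before its $\tau$ rounds. This history is independent of the rewarded point of the group. Let $n_i$ count the pulls of point $i$ in these rounds. Let $\EE_i$ denote expectation when point $i$ is rewarded, and $\EE_0$ when none is. The Kullback--Leibler divergence between the two laws is $\Delta^2\EE_0[n_i]/2$. By Pinsker's inequality,
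\[
\EE_i[n_i]\le\EE_0[n_i]+\tfrac12\tau\Delta\sqrt{\EE_0[n_i]}.
\]
Average over $i$, and use Jensen's inequality together with $\sum_i\EE_0[n_i]=\tau$ and $\tau/K'\le2T/N$. This gives
\[
\frac1{K'}\sum_i\EE_i[n_i]\le\frac\tau{K'}+\frac{\tau\Delta}2\sqrt{\frac{2T}N}\le\frac{3\tau}4.
\]
The regret averaged over instances is therefore at least $P\tau\Delta/4\ge T\Delta/8$, which implies the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sphere}}

\begin{proof}
\emph{Information gain.} Let $\vartheta$ be the angle between $x$ and $x'$. Since $\kappa_1'=\kappa_0\le1$ and $\kappa_1(1)=1$, we have $\kappa_1(u)\ge u$, and so $\Sigma^{(l)}\ge\cos\vartheta$. Each summand in \eqref{eq:ntk} is thus a product of at most $L+1$ numbers in $[-1,1]$, each within $\vartheta$ of $1$. Hence
\begin{align}\label{eq:holder}
1-H_0(x,x')\le(L+1)\vartheta\le CL\|x-x'\|.
\end{align}
Let $h=12N^{-1/(d-1)}$. If $h>1$, the claim follows from $\gamma(\lambda)\le T/\lambda$. Otherwise take a maximal $h$-separated subset of the sphere. The balls of radius $h/2$ around its points are disjoint and lie in the shell with radii $1\pm h/2$. Comparing volumes bounds its size by $2d(1+2/h)^{d-1}\le(12/h)^{d-1}=N$.

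Project the feature map of $H_0$ onto the span of the features of these points. This splits $H_0$ into a kernel of rank at most $N$ and a positive semidefinite remainder. By \eqref{eq:holder}, the remainder has diagonal at most $CLh$. Now apply \eqref{eq:logdet}.

\emph{Well-conditioned points.} We use entrywise powers of the Gram matrix, as in \citet{oymak20}. The expansion of the arcsine gives
\[
\kappa_0(u)=\frac12+\frac1\pi\sum_{j\ge0}\binom{2j}{j}\frac{u^{2j+1}}{4^j(2j+1)}.
\]
Since $\kappa_1'=\kappa_0$ and $\kappa_1(0)>0$, the series of $\kappa_1$ also has nonnegative coefficients. The same is then true of every summand of $H_0$, as a series in $u=x^\top x'$. The summand with $l=0$ is $u\kappa_0(u)$ times $L-1$ series whose constant terms are at least $1/2$. So for $j\ge1$, the coefficient of $u^{2j+2}$ in $H_0$ is at least $c_Lj^{-3/2}$.

Now let $h=N^{-1/(d-1)}/2$. Take a maximal set $\mathcal P\subseteq\Sph$ whose distinct points satisfy $\|x\pm x'\|\ge h$. The balls of radius $2h$ around $\mathcal P\cup-\mathcal P$ cover the shell with radii $1\pm h$. Therefore
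\[
2|\mathcal P|(2h)^d\ge(1+h)^d-(1-h)^d\ge4h,
\]
which gives $|\mathcal P|\ge N$. Choose $N$ points of $\mathcal P$. Their pairwise inner products are at most $1-h^2/2$ in modulus.

Every entrywise power of their Gram matrix is positive semidefinite. For $j\ge j_0=\lceil h^{-2}\log(2N)\rceil$, the power $2j+2$ has unit diagonal and off-diagonal entries at most $e^{-jh^2}\le1/(2N)$. By Gershgorin's theorem it is at least $I/2$. The smallest eigenvalue of the kernel matrix is therefore at least
\[
c_L\sum_{j\ge j_0}j^{-3/2}\ge c_L\,h/\sqrt{\log(2N)}.\qedhere
\]
\end{proof}

\end{document}
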